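# On the collapse of Bayesian optimality for semilinear multiscale PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear PDE with a Gaussian source, one singular value decomposition determines both the Kolmogorov $n$-width and the smallest posterior variance attainable with $n$ linear observations. We show that this agreement can fail completely for $-\nabla\cdot(\kappa\nabla u)+N(u)=f$ in dimension $d\ge2$, where $N$ is smooth, increasing, and affine on no interval. For any random source with bounded samples and finite second moment, and for a Baire-generic continuous medium $\kappa$, a *single* noise-free linear observation can make the posterior variance of the whole solution arbitrarily small. A limit of such observations determines the solution almost surely. For sufficiently smooth sources, the same holds for generic $C^r$ media, including $r=\infty$, and for an explicit $C^1$ medium. On a smooth planar domain with the standard Gaussian prior of $H^p$, the collapse occurs for generic $C^r$ media if and only if $p>r+1$. The Kolmogorov width there always stays above a constant multiple of the linear one.

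## 1. Introduction

How many linear observations does it take to learn the solution of a nonlinear PDE?

For linear equations, two standard theories address this question. The Kolmogorov $n$-width [13] measures how well an $n$-dimensional space can approximate all solutions, and it underlies the construction of optimal multiscale bases [2]. Bayesian homogenization [17] places a Gaussian prior on the source and conditions the solution on $n$ linear observations. Chen, Ding, Li and Wright [5] showed, for discretized linear equations, that the leading left singular vectors of the solution operator are optimal in both senses. In particular, finitely many observations always leave a posterior variance equal to at least the tail of the squared singular values. See [21] for the general Gaussian theory.

For semilinear equations, bases built from the linear part still give convergent approximations [5, 11]. Gaussian process solvers for nonlinear PDEs have also been analyzed [6], most recently through Bernstein–von Mises theorems [8]. Those solvers put the Gaussian prior on the solution and use prescribed collocation data. The design problem of [5] puts the prior on the source and optimizes the observations. We have not found a study of it for a nonlinear equation.

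This leaves two questions.

- *Do the Kolmogorov and Bayesian criteria still agree, at least roughly, once a term such as $u^3$ is added?*
- *If they do not, which properties of the medium and the source are responsible?*

We answer both for noise-free observations and smooth increasing nonlinearities that are affine on no interval. If the source is smooth enough relative to the medium, then for a generic medium the infimum of the posterior variance is **zero already for $n=1$**. This happens even for nondegenerate, infinite-dimensional Gaussian priors. For the Gaussian prior of $H^p$ on a smooth planar domain and media of class $C^r$, the threshold is exactly $p=r+1$.

It is known that one *nonlinear* functional can make an average error arbitrarily small [12], and our last step uses the familiar device of storing many digits in one number. Finitely many linear measurements are also known to identify unknowns from *finite-dimensional* classes; see [1] for recent results. The new point is that the equation makes the necessary nonlinear functionals available as limits of linear ones. For $N(u)=u^3$ and the media above, every odd $C^1$ function of a point value $u(x)$ is a limit in probability of observations $\langle m,u\rangle$.

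To prove this, we let a weak oscillation of the medium differentiate a quantity that is already observable, and then iterate. The oscillations are the small-amplitude laminates of homogenization theory [19]. The iteration resembles the use of Norris's lemma in proofs of Hörmander's theorem [10, 15], with the medium in the role of the driving noise.

Section 2 defines the two criteria and states the results. Section 3 develops the mechanism, and Section 4 applies it to generic and explicit media. Section 5 shows that the threshold is sharp. One elliptic estimate is proved in the appendix.

## 2. Two criteria for a semilinear equation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. We consider
$$
\mathcal Lu+N(u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad \mathcal L=-\nabla\cdot(\kappa\nabla\,\cdot\,). \tag{2.1}
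$$

**Assumption 2.1.** The function $N\in C^\infty(\mathbb R)$ is nondecreasing, satisfies $N(0)=0$, and is affine on no interval.

This assumption is in force except when we compare with the linear case $N=0$. Examples are $u^3$ and $\sinh u$.

For $r\in\{0,1,\dots,\infty\}$, let $\mathcal M^r$ be the set of strictly positive media $\kappa\in C^r(\overline\Omega)$, with the $C^r$ topology. It is a Baire space in which smooth media are dense. A property holds for *generic* $\kappa$ if it holds on a countable intersection of dense open sets.

The linear solution operator $\mathcal S=\mathcal L^{-1}$ maps $L^\infty$ into a Hölder space $C^\alpha(\overline\Omega)$. For $d\le3$ it also maps $L^2$ into such a space [9, Ch. 8]. For bounded $z$, the equation
$$
u+\mathcal SN(u)=z \tag{2.2}
$$
has a unique bounded solution, and $\|u\|_\infty\le2\|z\|_\infty$. Indeed, $w=u-z\in H_0^1$ solves the monotone problem $\mathcal Lw+N(z+w)=0$, and the maximum principle gives $|w|\le\|z\|_\infty$. Taking $z=\mathcal Sf$ gives the solution of (2.1). We write it as $u_\kappa$ or $u(f)$ when the dependence matters.

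### 2.1. The Kolmogorov criterion

Let $d\le3$ and $p\ge0$. Let $\{\lambda_i,\hat u_i,\hat v_i\}$ be the singular triples of $\mathcal S:H^p(\Omega)\to L^2(\Omega)$, and define
$$
\mathcal K_n=\inf_{\dim U\le n}\ \sup_{\|f\|_{H^p}\le1}\operatorname{dist}_{L^2}(u(f),U).
$$
For $N=0$ we have $\mathcal K_n=\lambda_{n+1}$. The nonlinearity cannot improve this order.

**Proposition 2.2.** *For $d\le3$, $p\ge0$ and every $\kappa\in\mathcal M^0$, we have $\lambda_n\asymp n^{-(p+2)/d}$ and $\mathcal K_n\ge c\lambda_{n+1}$, with positive constants independent of $n$.*

*Proof.* The approximation numbers of $H^p\hookrightarrow L^2$ are $O(n^{-p/d})$, and those of $\mathcal S$ on $L^2$ are $O(n^{-2/d})$. This gives the upper bound on $\lambda_n$.

For the lower bound, let $v$ lie in the span of $n$ disjoint translates of a smooth bump of width $h\asymp n^{-1/d}$, supported in $\Omega$. Then $\|v\|_{H^t}\le C_th^{-t}\|v\|$ for $t\ge0$, and
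$$
\|v\|^2=\int\kappa\nabla\mathcal Sv\cdot\nabla v\le Ch^{-1}\langle\mathcal Sv,v\rangle^{1/2}\|v\|.
$$
Hence $\|\mathcal Sv\|\ge ch^2\|v\|\ge c'h^{p+2}\|v\|_{H^p}$.

Now let $\dim U\le n$. By the Borsuk–Ulam theorem, some $f$ on the $H^p$-unit sphere of $\operatorname{span}\{\hat v_1,\dots,\hat v_{n+1}\}$ has $w=u(f)-u(-f)$ orthogonal to $U$. By (2.2),
$$
2\lambda_{n+1}\le\|2\mathcal Sf\|=\big\|w+\mathcal S[N(u(f))-N(u(-f))]\big\|\le C\|w\|.
$$
Finally, $\|w\|\le\operatorname{dist}(u(f),U)+\operatorname{dist}(u(-f),U)$. ∎

### 2.2. The Bayesian criterion

A *random source* is a random element $f$ of $L^2(\Omega)$, fixed independently of $\kappa$.

For $d\le3$ we also use the *Gaussian source of order $p\ge0$*. It is $f=\sum_i\zeta_iv_i$, where $\{v_i\}$ is an orthonormal basis of $H^p(\Omega)$ and the $\zeta_i$ are independent standard normal variables. The case $p=0$ is white noise. Even when $f$ is not a function, $z=\sum_i\zeta_i\mathcal Sv_i$ satisfies $\mathbb E|z(x)-z(x')|^2\le C|x-x'|^{2\alpha}$. Thus $z$ is a continuous Gaussian field, and (2.2) defines $u$.

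When $\mathbb E\|u\|^2<\infty$, the optimal posterior variance is
$$
\mathcal B_n=\inf_{m_1,\dots,m_n\in L^2(\Omega)}\mathbb E\,\big\|u-\mathbb E\big[u\,\big|\,\langle m_1,u\rangle,\dots,\langle m_n,u\rangle\big]\big\|^2 .
$$
This is the trace criterion of [5], averaged over the data. For $N=0$ and the Gaussian source of order $p$, it equals $\sum_{i>n}\lambda_i^2$.

Let $\mathcal H(\kappa)$ be the closure in probability of
$$
\{\langle m,u_\kappa\rangle:\ m\in C_c^\infty(\Omega)\}.
$$
The test functions $m$ are always deterministic. The set $\mathcal H(\kappa)$ is a vector space. For a Gaussian field it is the usual space of generalized linear observations.

We say that **one observation suffices** at $\kappa$ if there are $\Psi\in\mathcal H(\kappa)$ and a Borel map $R:\mathbb R\to L^2(\Omega)$ such that $u_\kappa=R(\Psi)$ almost surely.

**Lemma 2.3.** *If one observation suffices and $\mathbb E\|u\|^2<\infty$, then $\mathcal B_1=0$.*

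*Proof.* Given $\eta>0$, choose a bounded continuous $R'$ with $\mathbb E\|R(\Psi)-R'(\Psi)\|^2<\eta$. If $\langle m_j,u\rangle\to\Psi$ in probability, then $\mathbb E\|u-R'(\langle m_j,u\rangle)\|^2<\eta$ for large $j$. The conditional mean does at least as well. ∎

### 2.3. Separation of the two criteria

The main result does not require Gaussianity.

**Theorem 2.4.** *Let $d\ge2$, $r\in\{0,1,\dots,\infty\}$ and $\sigma=\max\{0,r+1-d/2\}$. Suppose that Assumption 2.1 holds and that the random source $f$ lies almost surely in $L^\infty(\Omega)\cap H^\sigma_{\rm loc}(\Omega)$, where $H^\infty_{\rm loc}=C^\infty$. Then one observation suffices for generic $\kappa\in\mathcal M^r$. If also $\mathbb E\|f\|^2<\infty$, then $\mathcal B_1=0$ for these media.*

For continuous media, the source therefore only needs bounded samples. The generic set may depend on $N$ and on the law of $f$. For smoother sources, one explicit medium works for all of them.

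Let $e_1,\dots,e_d$ be the standard basis, and put
$$
\mathcal E=\big\{(e_i+e_l)/|e_i+e_l|:\ 1\le i\le l\le d\big\}.
$$

**Theorem 2.5.** *Let $\omega_j$ run periodically through $\mathcal E$, and set $k_j=2^{j!}\omega_j$. For $\kappa^0\in\mathcal M^\infty$ and $j_0\ge1$, define*
$$
\kappa_*(x)=\kappa^0(x)\prod_{j\ge j_0}\big(1+|k_j|^{-3/2}\cos(k_j\cdot x)\big)^{-1}.
$$
*Then $\kappa_*\in\mathcal M^1$. One observation suffices at $\kappa_*$ for every $N$ satisfying Assumption 2.1 and every random source that lies almost surely in $L^\infty\cap H^3_{\rm loc}$.*

For Gaussian sources we can locate the transition.

**Theorem 2.6.** *Let $d\in\{2,3\}$ and $r<\infty$. Suppose that Assumption 2.1 holds and that $f$ is the Gaussian source of order $p$.*

1. *If $p>\max\{r+1,d/2\}$, then $\mathcal B_1=0$ for generic $\kappa\in\mathcal M^r$.*
2. *If $p\le r+1$ and $\partial\Omega$ is smooth, then every $\kappa\in\mathcal M^r$ satisfies*
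$$
\liminf_{n\to\infty}\frac{\mathcal B_n}{\sum_{i>n}\lambda_i^2}\ge1 .
$$
*In particular, $\mathcal B_n>0$ for every $n$.*

On smooth domains the two cases are exhaustive, apart from $d=3$, $r=0$, $1<p\le3/2$, which we leave open.

As an example, take $N(u)=u^3$ on a square with $p=2$, a configuration tested in [5]. For a generic continuous medium,
$$
\mathcal K_n\ge cn^{-2}\qquad\text{and}\qquad\mathcal B_n=0\qquad\text{for all }n\ge1 .
$$
Without the cubic term, the same medium has $\mathcal B_n\asymp n^{-3}$.

**Remark 2.7.** These results concern the noise-free design criterion. Our test functions resolve arbitrarily fine scales of a known medium, and we claim no stability under a fixed noise level. Also, a smooth medium on a smooth domain falls under part 2 of Theorem 2.6 for every finite $p$.

## 3. Nonlinear functions from linear observations

We first record standard estimates. Fix $f\in L^\infty$, $\Omega'\Subset\Omega$ and $q<\infty$. For $\kappa,\kappa'$ in a compact subset of $\mathcal M^0$,
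$$
\|u_\kappa\|_\infty+\|u_\kappa\|_{W^{1,q}(\Omega')}\le C,\qquad
\|u_{\kappa'}-u_\kappa\|_{W^{1,q}(\Omega')}\le C\|\kappa'-\kappa\|_\infty . \tag{3.1}
$$
These follow from the maximum principle, the energy estimate, and the interior $W^{1,q}$ estimate for equicontinuous coefficients [4]. For the second bound, apply the last two estimates to $w=u_{\kappa'}-u_\kappa$, which solves
$$
-\nabla\cdot(\kappa'\nabla w)+Vw=\nabla\cdot\big((\kappa'-\kappa)\nabla u_\kappa\big),\qquad V=\int_0^1N'(u_\kappa+tw)\,dt\ge0 .
$$
For $\kappa\in\mathcal M^1$ we also have
$$
\Delta u=\frac{N(u)-f}{\kappa}-\nabla\log\kappa\cdot\nabla u. \tag{3.2}
$$
Hence $u_\kappa$ is bounded in $W^{2,q}_{\rm loc}$, uniformly on compact subsets of $\mathcal M^1$.

A *field* is a smooth function $A(\kappa,s,y,\xi)$ on $(0,\infty)\times\mathbb R\times\mathbb R\times\mathbb R^d$ that is polynomial in $\xi$. We evaluate it along the solution:
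$$
A[\kappa]=A(\kappa,u_\kappa,f,\nabla u_\kappa).
$$
By (3.1), on compact subsets of $\mathcal M^0$,
$$
\|A[\kappa']-A[\kappa]\|_{L^1(\Omega')}\le C\|\kappa'-\kappa\|_\infty . \tag{3.3}
$$

### 3.1. Response to one oscillation

For a unit vector $\omega$, define
$$
\mathsf T_\omega A=(\omega\cdot\xi)(\omega\cdot\nabla_\xi A)-\kappa\,\partial_\kappa A,\qquad
\mathsf D_\omega A=(\omega\cdot\xi)\,\partial_sA .
$$
We call a field *simple* if it has the form $\alpha(s)+\beta(s)y$. The next lemma shows that a weak oscillation of the medium performs these two operations.

**Lemma 3.1.** *Fix $f\in L^\infty$, a field $A$, and $\varphi,\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\operatorname{supp}\varphi$. Let $\bar\kappa_j$ be smooth media converging to $\kappa$ in $\mathcal M^1$. Suppose that $a_j\in(0,\frac12]$, $a_j\to0$, $|k_j|\to\infty$ and $k_j/|k_j|\to\omega$. Set*
$$
\kappa_j=\frac{\bar\kappa_j}{1+a_j\cos(k_j\cdot x)} .
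$$
*Then*
$$
\frac2{a_j}\big\langle\varphi\cos(k_j\cdot x),\,A[\kappa_j]-A[\bar\kappa_j]\big\rangle\longrightarrow\langle\varphi,(\mathsf T_\omega A)[\kappa]\rangle . \tag{3.4}
$$
*If $A$ is simple and*
$$
|k_j|\,\|e^{ik_j\cdot x}\chi f\|_{H^{-2}(\mathbb R^d)}\to0, \tag{3.5}
$$
*then also*
$$
\frac{2|k_j|}{a_j}\big\langle\varphi\sin(k_j\cdot x),\,A[\kappa_j]-A[\bar\kappa_j]\big\rangle\longrightarrow\langle\varphi,(\mathsf D_\omega A)[\kappa]\rangle . \tag{3.6}
$$

The proof is in Appendix A. Condition (3.5) is automatic when $f\in H^2_{\rm loc}$, because Peetre's inequality gives
$$
\|e^{ik\cdot x}F\|_{H^{-2}}\le C|k|^{-2}\|F\|_{H^2}. \tag{3.7}
$$

### 3.2. Raising the degree

Consider the following closure rules for a vector space $\mathcal V$ of fields.

- **(R1)** If $A\in\mathcal V$, then $\kappa A\in\mathcal V$.
- **(R2)** Suppose that $A_0,\dots,A_d\in\mathcal V$ and that, for some $i$, a field $A$ satisfies
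$$
A[\kappa]=\sum_{l=1}^d\partial_l\big(A_l[\kappa]\big)+(\partial_i\log\kappa)\,A_0[\kappa]
$$
for all $\kappa\in\mathcal M^1$ and $f\in L^\infty$. Then $A\in\mathcal V$.
- **(R3)** If $A\in\mathcal V$ and $\omega\in\mathcal E$, then $\mathsf T_\omega A\in\mathcal V$. If $A$ is also simple, then $\mathsf D_\omega A\in\mathcal V$.

The first two rules will correspond to changing a test function, and the third to Lemma 3.1.

**Proposition 3.2.** *If $\mathcal V$ contains $\xi_1,\dots,\xi_d$ and satisfies (R1)–(R3), then it contains $N'(s)^n\xi_i$ for all $n\ge0$ and all $i$.*

*Proof.* Suppose that $g$ is smooth and that $g(s)\xi_i\in\mathcal V$ for all $i$. We show that $g(s)N'(s)\xi_i\in\mathcal V$ for all $i$.

Equation (2.1) gives $\nabla\cdot(\kappa g(u)\nabla u)=F[\kappa]$, where
$$
F=\kappa g'(s)|\xi|^2+g(s)(N(s)-y).
$$
Thus $F\in\mathcal V$ by (R1) and (R2). Introduce the tensor $\Sigma=\kappa(\xi\xi^\top-\frac12|\xi|^2I)$. Direct computation gives
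$$
\mathsf T_\omega F=2g'(s)\,\omega^\top\Sigma\,\omega,\qquad \mathsf T_\omega^2F=\kappa g'(s)|\xi|^2 .
$$
By polarization over $\omega\in\mathcal E$, and by subtraction from $F$, the space $\mathcal V$ contains
$$
g'(s)\Sigma_{il},\qquad \kappa g'(s)|\xi|^2,\qquad g(s)(N(s)-y). \tag{3.8}
$$

For $\kappa\in\mathcal M^1$, the solution is in $W^{2,q}_{\rm loc}$ and satisfies Rellich's identity
$$
\sum_l\partial_l\big(\Sigma_{il}[\kappa]\big)=(N(u)-f)\partial_iu-\tfrac12\partial_i\kappa\,|\nabla u|^2 .
$$
Also $\sum_l\Sigma_{il}\xi_l=\frac12\kappa|\xi|^2\xi_i$. Therefore
$$
\sum_l\partial_l\big(g'(u)\Sigma_{il}[\kappa]\big)+\tfrac12(\partial_i\log\kappa)\,\kappa g'(u)|\nabla u|^2=G_i[\kappa],
$$
where
$$
G_i=\tfrac12\kappa g''(s)|\xi|^2\xi_i+g'(s)(N(s)-y)\xi_i .
$$
By (R2) and (3.8), $G_i\in\mathcal V$.

The monomials $\kappa\xi_i^3$, $\kappa\xi_l^2\xi_i$ for $l\ne i$, and $\xi_i$ are eigenfunctions of $\mathsf T_{e_i}$ with eigenvalues $2$, $0$ and $1$. Hence
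$$
(2\mathsf T_{e_i}-\mathsf T_{e_i}^2)G_i=g'(s)(N(s)-y)\xi_i\in\mathcal V .
$$
The last field in (3.8) is simple, so $\mathcal V$ also contains
$$
\mathsf D_{e_i}\big(g(s)(N(s)-y)\big)=g'(s)(N(s)-y)\xi_i+g(s)N'(s)\xi_i .
$$
Subtracting the last two fields proves the claim. ∎

### 3.3. Encoding the solution in one number

**Proposition 3.3.** *Let $f$ be a random source with bounded samples, and let $\kappa\in\mathcal M^0$. Suppose that $\langle\varphi,N'(u)^n\partial_1u\rangle\in\mathcal H(\kappa)$ for all $n\ge0$ and all $\varphi$ in a dense subset of $L^2(\Omega)$. Then one observation suffices at $\kappa$.*

*Proof.* We use repeatedly that $\mathcal H=\mathcal H(\kappa)$ is closed under almost sure limits. Almost surely, $u$ is bounded, continuous, and in $H_0^1$.

*Step 1: nonlinear functions of point values.* By density and the Weierstrass theorem, $\langle\varphi,q(N'(u))\partial_1u\rangle\in\mathcal H$ for every $\varphi\in L^2$ and every continuous $q$. Put
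$$
h(s)=\int_0^sq(N'(y))\,dy .
$$
Then $h(u)\in H^1_0$. For $m\in C_c^\infty(\Omega)$, take $\varphi(x)=\int_{-\infty}^{x_1}m(t,x_2,\dots,x_d)\,dt$. Integration by parts gives
$$
\langle m,h(u)\rangle=-\langle\varphi,q(N'(u))\partial_1u\rangle\in\mathcal H .
$$
Letting $m$ concentrate at a point shows that $h(u(x))\in\mathcal H$ for every $x\in\Omega$.

*Step 2: discrete variables.* By Sard's theorem, $N'$ has a countable set $\Lambda$ of regular values that is dense in $\mathbb R$. For $t\in\Lambda$, the set $\{N'=t\}$ is locally finite.

Let $q$ run through a symmetric, compactly supported approximate identity centered at $t$. Then $h$ converges pointwise to a nondecreasing step function $h_t$. It jumps by $1/|N''(y)|$ at each $y$ with $N'(y)=t$, and takes the midpoint value there. In particular, $h_t$ takes countably many values and $h_t(u(x))\in\mathcal H$.

If $s<s'$, then $N'$ is not constant on $(s,s')$, so it takes a value $t\in\Lambda$ there. For this $t$ we have $h_t(s)<h_t(s')$. The functions $h_t$ therefore separate points.

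Enumerate the variables $h_t(u(x))$, for $t\in\Lambda$ and $x$ in a countable dense subset of $\Omega$, as $X_1,X_2,\dots$. They belong to $\mathcal H$ and each takes countably many values. Since $u$ is continuous, it is a measurable function of this sequence.

*Step 3: one variable.* Let $Z_j$ be the countable product of the value sets of $X_1,\dots,X_j$. Choose a finite set $Z_j'\subset Z_j$ that contains $(X_1,\dots,X_j)$ with probability at least $1-2^{-j}$.

Start with $\delta_0=1$. Inductively, choose $c_j$ so that $\ell_j(x)=\sum_{i\le j}c_ix_i$ is injective on $Z_j$ and
$$
\mathbb P\big(|c_jX_j|>2^{-j-1}\delta_{j-1}\big)\le2^{-j}.
$$
The first requirement excludes only countably many values of $c_j$, and the second holds for all small $c_j$. Then choose $\delta_j\in(0,\delta_{j-1}]$ below every gap between points of $\ell_j(Z'_j)$.

By the Borel–Cantelli lemma, $\Psi=\sum_jc_jX_j$ converges almost surely, so $\Psi\in\mathcal H$. Moreover, almost surely, for all large $j$,
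$$
(X_1,\dots,X_j)\in Z_j'\qquad\text{and}\qquad|\Psi-\ell_j(X_1,\dots,X_j)|<\delta_j/2 .
$$
For these $j$, the point of $\ell_j(Z_j')$ nearest to $\Psi$ identifies $X_1,\dots,X_j$. Thus every $X_i$, and hence $u$, is almost surely a Borel function of $\Psi$. ∎

## 4. Media for which one observation suffices

It remains to show that the fields accessible to linear observations satisfy (R1)–(R3).

### 4.1. Generic media

We first choose frequencies at which the unperturbed quantities are small. Averaging over frequencies produces the gain of $d/2$ in the definition of $\sigma$.

**Lemma 4.1.** *Let $r$ and $\sigma$ be as in Theorem 2.4, and let $\omega$ be a unit vector. Let $F,h$ be random functions supported in a fixed compact set, with $F\in L^2(\mathbb R^d)$ and $h\in H^\sigma(\mathbb R^d)$ almost surely. There are deterministic $k_j$ and $a_j\in(0,\frac12]$ such that*

- *$|k_j|\to\infty$ and $k_j/|k_j|\to\omega$;*
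- *$a_j|k_j|^l\to0$ for every integer $0\le l\le r$;*
- *almost surely, $|k_j|\,\|e^{ik_j\cdot x}F\|_{H^{-2}}+a_j^{-1}|k_j|\,|\hat h(k_j)|\to0$.*

*Proof.* Fix $j$. Put $\rho=r$ if $r<\infty$, and $\rho=j$ otherwise. Let $D_L$ be the ball with center $L\omega$ and radius $L/(j+1)$, and set
$$
X(k)=|k|^2\|e^{ik\cdot x}F\|_{H^{-2}}^2+|k|^{2\rho+2}|\hat h(k)|^2 .
$$
We claim that the average of $X$ over $D_L$ tends to zero almost surely as $L\to\infty$.

The average of the second term is at most $C_j\int_{|k|\ge L/2}|k|^{2\rho+2-d}|\hat h(k)|^2\,dk$, which tends to zero by the assumption on $h$.

The average of the first term is at most $C_j\int|\hat F(\eta)|^2b_L(\eta)\,d\eta$, where
$$
b_L(\eta)=L^{2-d}\int_{D_L}(1+|k+\eta|^2)^{-2}\,dk .
$$
Integrating first over two coordinates shows that $b_L\le C$. For fixed $\eta$, we have $b_L(\eta)=O(L^{-2})$. Dominated convergence proves the claim.

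It follows that the average of $\mathbb E\min\{1,X(k)\}$ over $D_L$ tends to zero. We can therefore choose $L\ge2j$ and $k_j\in D_L$ with $\mathbb P(X(k_j)>j^{-4})\le2^{-j}$. Set $a_j=|k_j|^{-\rho}/(2j)$ and apply the Borel–Cantelli lemma. ∎

**Proof of Theorem 2.4.** Metrize convergence in probability by $\mathbb E\min\{1,|X-Y|\}$. Let $\Gamma$ be a continuous map from $\mathcal M^r$ to the real random variables. Each map $\kappa\mapsto\langle m,u_\kappa\rangle$ is continuous, so the sets
$$
O_n=\{\kappa:\ \operatorname{dist}(\Gamma(\kappa),\mathcal H(\kappa))<1/n\}
$$
are open. Call $\Gamma$ *visible* if they are all dense. Equivalently, $\Gamma(\kappa)\in\mathcal H(\kappa)$ for generic $\kappa$. Visible maps form a vector space.

We use the following criterion.

> A continuous $\Gamma$ is visible if, for every smooth $\kappa$, there are $\kappa_j\to\kappa$ in $\mathcal M^r$ and visible maps $\Gamma_j$ such that $\Gamma_j(\kappa_j)\to\Gamma(\kappa)$ in probability.

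To prove it, choose $\kappa_j'$ within $1/j$ of $\kappa_j$ such that $\Gamma_j(\kappa_j')\in\mathcal H(\kappa_j')$ and $\Gamma_j(\kappa_j')$ is within $1/j$ of $\Gamma_j(\kappa_j)$. Both $\Gamma_j(\kappa_j')$ and $\Gamma(\kappa_j')$ tend to $\Gamma(\kappa)$. Thus, for each $n$, $\kappa_j'\in O_n$ for large $j$. The closure of $O_n$ therefore contains all smooth media, which proves the criterion.

Let $\mathcal V$ consist of the fields $A$ for which $\kappa\mapsto\langle\varphi,A[\kappa]\rangle$ is visible for every $\varphi\in C_c^\infty(\Omega)$. These maps are continuous by (3.3). Integration by parts gives $\xi_i\in\mathcal V$.

For (R1) and (R2), fix a smooth $\kappa$. The pairing of the new field with $\varphi$ is a sum of pairings of fields in $\mathcal V$ with $\varphi\kappa$, $-\partial_l\varphi$ or $\varphi\,\partial_i\log\kappa$. Freeze these test functions and apply the criterion with $\kappa_j=\kappa$.

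For (R3), let $A\in\mathcal V$ and let $\kappa$ be smooth. The space $H^\sigma_{\rm loc}\cap L^\infty_{\rm loc}$ is stable under composition with smooth functions [20, Ch. 13]. Together with (3.2) and interior regularity, this shows that $u$ and $\nabla u$ belong to that space. Hence $h=\varphi A[\kappa]\in H^\sigma(\mathbb R^d)$ almost surely.

Apply Lemma 4.1 to this $h$ and to $F=\chi f$, with $\chi$ as in Lemma 3.1. The media $\kappa_j=\kappa/(1+a_j\cos(k_j\cdot x))$ converge to $\kappa$ in $\mathcal M^r$. Use Lemma 3.1 with $\bar\kappa_j=\kappa$. Condition (3.5) holds, and the terms containing $A[\bar\kappa_j]$ in (3.4) and (3.6) tend to zero, both almost surely. Therefore
$$
\Big\langle\frac2{a_j}\varphi\cos(k_j\cdot x),A[\kappa_j]\Big\rangle\to\langle\varphi,(\mathsf T_\omega A)[\kappa]\rangle
$$
almost surely. For simple $A$, the corresponding sine pairings converge to $\langle\varphi,(\mathsf D_\omega A)[\kappa]\rangle$. The criterion gives (R3).

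Proposition 3.2 now gives $N'(s)^n\xi_1\in\mathcal V$ for every $n$. Intersect the corresponding generic sets over all $n$ and over a countable family of test functions that is dense in $L^2$. Proposition 3.3 applies on this intersection. The last assertion follows from $\|u\|\le C\|f\|$ and Lemma 2.3. ∎

### 4.2. An explicit medium

**Proof of Theorem 2.5.** Put $a_j=|k_j|^{-3/2}$, and let $\kappa_j$ be the product defining $\kappa_*$ truncated at index $j$. Since $\sum_ja_j|k_j|<\infty$, we have $\kappa_j\to\kappa_*$ in $\mathcal M^1$. Moreover,
$$
\|\kappa_*-\kappa_j\|_\infty\le Ca_{j+1},\qquad\|\kappa_j\|_{C^3}\le C|k_j|^3 .
$$

Let $\mathcal V$ consist of the fields $A$ such that $\langle\varphi,A[\kappa_*]\rangle\in\mathcal H(\kappa_*)$ for all $\varphi\in C_c^\infty(\Omega)$. It contains each $\xi_i$. By uniform approximation, the defining property extends to continuous $\varphi$ with compact support. This gives (R1) and (R2).

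For (R3), fix $A\in\mathcal V$, $\omega\in\mathcal E$ and a sample $f\in L^\infty\cap H^3_{\rm loc}$. Apply Lemma 3.1 along the indices with $\omega_j=\omega$, taking $\bar\kappa_j=\kappa_{j-1}$. Condition (3.5) follows from (3.7). We claim that $A[\kappa_j]-A[\kappa_{j-1}]$ can be replaced by $A[\kappa_*]$ in (3.4) and (3.6).

By (3.3), replacing $A[\kappa_j]$ with $A[\kappa_*]$ changes either expression by at most
$$
C\frac{|k_j|}{a_j}a_{j+1}=C\,2^{\frac52j!-\frac32(j+1)!}\to0 .
$$

The solutions $u_{\kappa_{j-1}}$ are uniformly bounded in $C^1_{\rm loc}\cap H^2_{\rm loc}$. Two applications of the interior estimate for the Laplacian to (3.2) bound their local $H^4$ norms by a fixed polynomial in $\|\kappa_{j-1}\|_{C^3}$. The composition estimate [20, Ch. 13] then gives
$$
\|\varphi A[\kappa_{j-1}]\|_{H^3}\le C|k_{j-1}|^M,
$$
with $C$ and $M$ independent of $j$. After three integrations by parts, the contribution of $A[\kappa_{j-1}]$ is at most
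$$
C\frac{|k_j|}{a_j}|k_j|^{-3}|k_{j-1}|^M=C\,2^{(j-1)!\,(M-j/2)}\to0 .
$$

This proves the claim. The right-hand sides of (3.4) and, for simple $A$, of (3.6) are thus almost sure limits of elements of $\mathcal H(\kappa_*)$. So (R3) holds, and Propositions 3.2 and 3.3 finish the proof. ∎

## 5. The threshold for Gaussian sources

Below the threshold, the nonlinearity shifts the Gaussian field only within its Cameron–Martin space. We use the following theorem, which has previously been applied to semilinear elliptic equations with white noise [7].

**Ramer–Kusuoka theorem** ([14, 18]; see [16, §4.1]). *Let $(W,H,\gamma)$ be an abstract Wiener space, and let $K:W\to H$ be measurable. Suppose that for every $w$, the map $h\mapsto K(w+h)$ is Fréchet differentiable on $H$, with a Hilbert–Schmidt derivative that is continuous in the Hilbert–Schmidt norm. Suppose also that $I+K$ is a bijection of $W$ and that each $I+DK(w)$ is invertible on $H$. Then the image of $\gamma$ under $(I+K)^{-1}$ is equivalent to $\gamma$.*

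**Proof of Theorem 2.6.** For part 1, we have $p-\sigma>d/2$, so the embedding $H^p\hookrightarrow H^\sigma$ is Hilbert–Schmidt. Thus $\mathbb E\|f\|_{H^\sigma}^2<\infty$. Since $H^p$ embeds in a Hölder space, $f$ is also almost surely continuous on $\overline\Omega$. Theorem 2.4 applies.

For part 2, let $\gamma$ and $\nu$ be the laws of $z$ and $u$ in (2.2).

*Step 1: the Gaussian space.* Elliptic regularity gives $\mathcal S:H^l\to H^{l+2}$ for integers $-1\le l\le r-1$ [9, Ch. 8]. For $d\le3$, the embedding $H^l\hookrightarrow H^{l-2}$ is Hilbert–Schmidt. Thus $\mathcal S$ is Hilbert–Schmidt on $H^l$ for $l=1,\dots,r+1$. The same holds for $l=0$ by Proposition 2.2, and hence on $H^p$ by interpolation.

Consequently, $z$ lies almost surely in the Banach algebra $E=C(\overline\Omega)\cap H^p(\Omega)$. Its Cameron–Martin space is $H=\mathcal S(H^p)$, with $\|\mathcal Sv\|_H=\|v\|_{H^p}$. Let $W$ be the closure of $H$ in $E$. Then $(W,H,\gamma)$ is an abstract Wiener space [3].

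*Step 2: absolute continuity.* Set $K(v)=\mathcal SN(v)$. Composition with a smooth function is bounded on bounded subsets of $E$ [20, Ch. 13]. By Taylor's formula, $K:E\to H$ is therefore continuously differentiable, with $DK(v)h=\mathcal S(N'(v)h)$.

Every bounded operator $Q:W\to H$ satisfies
$$
\|Q|_H\|_{\rm HS}^2=\mathbb E\|Qz\|_H^2\le\|Q\|^2\,\mathbb E\|z\|_W^2 .
$$
This gives the required Hilbert–Schmidt continuity.

If $h+DK(v)h=0$, then $h\in H_0^1$ and $\mathcal Lh+N'(v)h=0$. Since $N'\ge0$, we get $h=0$. By the Fredholm alternative, $I+DK(v)$ is invertible on $H$.

For $z\in W$, let $u=z+w$ be the unique bounded solution of (2.2). Then $w=-\mathcal SN(u)\in C(\overline\Omega)\cap H^1$. If $w\in H^l$ for an integer $1\le l<p$, then $N(u)\in H^l$, and $l\le r$ gives $w\in H^{l+1}$. Hence $u\in E$, so $w\in H$ and $u\in W$. Thus $I+K$ is a bijection of $W$, and the Ramer–Kusuoka theorem gives $\nu\ll\gamma$.

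*Step 3: the lower bound.* Put $t_n=\sum_{i>n}\lambda_i^2$ and fix $\eta\in(0,1)$. For a bounded linear map $M:L^2\to\mathbb R^n$ and a Borel map $R:\mathbb R^n\to L^2$, define
$$
Z=\{v:\ \|v-R(Mv)\|^2\le(1-\eta)t_n\}.
$$
Conditioning $z$ on $Mz$ subtracts an operator of rank at most $n$ from its covariance. The $i$th eigenvalue of the conditional covariance is therefore at least $\lambda_{n+i}^2$. Anderson's inequality [3], Chebyshev's inequality and Proposition 2.2 give
$$
\gamma(Z)\le\mathbb P\Big(\sum_{i>n}\lambda_i^2\zeta_i^2\le(1-\eta)t_n\Big)\le\frac{2\lambda_{n+1}^2}{\eta^2t_n}\le\frac{C}{\eta^2n}.
$$
Since $\nu\ll\gamma$, it follows that $\nu(Z)\to0$ as $n\to\infty$, uniformly in $M$ and $R$. Taking $R$ to be the conditional mean of $u$ gives $\mathcal B_n\ge(1-\eta)(1-o(1))t_n$.

Let $\eta\to0$ to obtain the stated bound. Positivity for every $n$ follows because $\mathcal B_n$ is nonincreasing. ∎

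## Appendix A. Proof of Lemma 3.1

Write
$$
c_j=\cos(k_j\cdot x),\qquad s_j=\sin(k_j\cdot x),\qquad\theta_j=1+a_jc_j,\qquad\omega_j=k_j/|k_j| .
$$
Let $u_j,\bar u_j,u$ be the solutions for $\kappa_j,\bar\kappa_j,\kappa$, and put $w_j=(u_j-\bar u_j)/a_j$. Below, "bounded" means uniformly in $j$, and $q<\infty$ is arbitrary.

By (3.1), $u_j$ and $w_j$ are bounded in $W^{1,q}_{\rm loc}$. By (3.2), $\bar u_j$ is bounded in $W^{2,q}_{\rm loc}$, and it converges to $u$ in $C^1_{\rm loc}$.

**Step 1: separating the oscillation.** Define $\tau_j$ and $P_j$ by
$$
\tau_j=\theta_j^{-1}\,\omega_j\cdot\nabla u_j,\qquad\nabla w_j=c_j\tau_j\omega_j+P_j . \tag{A.1}
$$
Both are bounded in $L^q_{\rm loc}$. We claim that both are bounded in $H^1_{\rm loc}$, and that $\tau_j\to\omega\cdot\nabla u$ in $L^2_{\rm loc}$.

For each $j$, rotate coordinates so that $\omega_j$ is the first axis. Then
$$
P_j=(\pi_j,\partial_2w_j,\dots,\partial_dw_j),\qquad\pi_j=(\tau_j-\partial_1\bar u_j)/a_j .
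$$
Set $b_j=(\kappa_j-\bar\kappa_j)/a_j=-\bar\kappa_jc_j/\theta_j$ and
$$
J_j=\frac{\kappa_j\nabla u_j-\bar\kappa_j\nabla\bar u_j}{a_j}=\kappa_j\nabla w_j+b_j\nabla\bar u_j .
$$
The first component of $J_j$ is $\bar\kappa_j\pi_j$. Subtracting the two equations gives $\nabla\cdot J_j=V_jw_j$, with $V_j$ bounded in $L^\infty$.

For $t\ge2$, the derivatives $\partial_t\kappa_j$ and $\partial_tb_j$ are bounded, because $\theta_j$ depends only on $x_1$. Each $w_j$ is in $H^2_{\rm loc}$, and
$$
\nabla\cdot(\kappa_j\nabla\partial_tw_j)=\partial_t(V_jw_j)-\nabla\cdot\big(\partial_t\kappa_j\nabla w_j+\partial_t(b_j\nabla\bar u_j)\big).
$$
The right-hand side is the divergence of a vector field bounded in $L^2_{\rm loc}$. By Caccioppoli's inequality, $\nabla\partial_tw_j$ is bounded in $L^2_{\rm loc}$. The same then holds for $\partial_tJ_j$, and for
$$
\partial_1(\bar\kappa_j\pi_j)=V_jw_j-\sum_{t\ge2}\partial_t(J_j)_t .
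$$
Thus $\pi_j$ is bounded in $H^1_{\rm loc}$. Since $\tau_j=\partial_1\bar u_j+a_j\pi_j$, the claim follows.

**Step 2: proof of (3.4).** Taylor's formula and the $L^q$ bounds give, in $L^1_{\rm loc}$,
$$
\frac{A[\kappa_j]-A[\bar\kappa_j]}{a_j}=(\partial_\kappa A)[\kappa]\,b_j+(\partial_sA)[\kappa]\,w_j+(\nabla_\xi A)[\kappa]\cdot\nabla w_j+o(1).
$$
We have $b_j=-\kappa c_j+o(1)$ uniformly. By (A.1), the right-hand side equals
$$
c_j(\mathsf T_\omega A)[\kappa]+Q_j+o(1),\qquad Q_j=(\partial_sA)[\kappa]\,w_j+(\nabla_\xi A)[\kappa]\cdot P_j .
$$
By Step 1 and Rellich's compactness theorem, $\{\varphi Q_j\}$ is precompact in $L^1$. The Riemann–Lebesgue lemma is uniform on such sets, so $\int\varphi c_jQ_j\to0$. Since $2c_j^2=1+\cos(2k_j\cdot x)$, we obtain (3.4).

**Step 3: proof of (3.6).** By linearity, it suffices to treat a term $\psi(u)F$, with $\psi$ smooth and $F$ equal to $\chi$ or $\chi f$. In both cases, $|k_j|\,\|e^{ik_j\cdot x}F\|_{H^{-2}}\to0$ by (3.7) or (3.5). Put
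$$
g_j=\frac{\psi(u_j)-\psi(\bar u_j)}{a_j},\qquad v_j=\varphi\,\psi'(u_j)\tau_j,\qquad z_j=\varphi g_j-\frac{s_j}{|k_j|}v_j .
$$
The functions $g_j=w_j\int_0^1\psi'(\bar u_j+ta_jw_j)\,dt$ are bounded in $W^{1,q}_{\rm loc}$. Using (A.1), we compute
$$
\nabla z_j=Y_j-\frac{s_j}{|k_j|}\nabla v_j,\qquad
Y_j=g_j\nabla\varphi+\varphi\,\frac{\psi'(u_j)-\psi'(\bar u_j)}{a_j}\nabla\bar u_j+\varphi\,\psi'(u_j)P_j .
$$
Step 1 and the $L^4$ bounds show that $v_j$ and $Y_j$ are bounded in $H^1(\mathbb R^d)$. Thus $z_j$ is bounded in $L^2$, and its gradient is the sum of a term bounded in $H^1$ and a term of size $O(|k_j|^{-1})$ in $L^2$.

Split $z_j$ in Fourier space at radius $|k_j|$. The low-frequency part is then bounded in $H^2$, and the high-frequency part is $O(|k_j|^{-2})$ in $L^2$. Consequently,
$$
|k_j|\,\Big|\int s_jz_jF\Big|\le C|k_j|\,\|e^{ik_j\cdot x}F\|_{H^{-2}}+C|k_j|^{-1}\|F\|\to0 .
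$$
It follows that
$$
2|k_j|\int\varphi s_jg_jF=\int2s_j^2v_jF+o(1)\longrightarrow\int\varphi\,\psi'(u)(\omega\cdot\nabla u)F,
$$
which is (3.6). ∎
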